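\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}

\title{Convergence and Oscillation in Personalised Cultural Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a trial-offer market, users sample items according to their tastes and to the current market shares raised to a feedback exponent $r$. Zhu, Cheung and Xie proved that the shares converge almost surely for $r<1$ if all user types agree on the visibilities of the items, or all agree on their qualities. They left general heterogeneous markets open. We remove both assumptions. For fixed visibilities and a common exponent, we determine exactly when convergence is guaranteed by the rank of the market, a parameter that is at most the number of user types and at most the number of items. The shares converge almost surely for every $r>0$ in rank at most two, for $r\le 2/3$ in rank three, and for $r\le 1/2$ in any rank. Both thresholds are sharp: for every larger exponent we give an explicit market, with at most three or four types and items respectively, whose shares almost surely have no limit. For $r>1/2$ the limit can be random, so these guarantees cover markets that do not optimise a strictly concave objective. When exponents vary between types, the bound $1/2$ still suffices and $2/3$ suffices for three items, but two types can already oscillate.
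\end{abstract}

\section{Introduction}

A platform that displays the popularity of songs or videos changes what its users try next, and hence what becomes popular. Anyone who reads market shares as a measure of success needs to know whether this loop settles. If it does not, the leading items may keep changing although the items and the tastes of the population stay the same.

The trial-offer (T-O) model~\cite{krumme,maldonado}, which grew out of the \textsc{MusicLab} experiment~\cite{salganik}, makes the question precise. A user tries an item with probability proportional to its \emph{visibility} times the $r$-th power of its market share. She then buys it with a probability called its \emph{quality}. Zhu, Cheung and Xie~\cite{ZCX} let both parameters depend on the type of the user. Their main result~\cite[Theorem 3.7]{ZCX} gives almost sure convergence for a common exponent $r<1$, provided that either the visibilities or the qualities are the same for all types. In both cases the dynamic is a stochastic mirror descent. A personalised market will usually meet neither condition, and they pose its analysis as an open question. How much heterogeneity can a market absorb before its shares stop converging?

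\subsection*{Our contributions}

We measure heterogeneity by the \emph{rank} $\rho$ of the market. This is the rank of the type-by-item matrix of visibility--quality products, after types with proportional visibilities are merged. For fixed visibilities and a common exponent $r>0$, the answer is as follows.
\begin{center}
\begin{tabular}{c|c|c}
class of markets & all converge almost surely & some almost surely do not\\ \hline
$\rho\le 2$ & every $r$ & never\\
$\rho\le 3$ & $r\le 2/3$ & $r>2/3$\\
$\rho\le d$, for any $d\ge4$ & $r\le 1/2$ & $r>1/2$
\end{tabular}
\end{center}
The table also holds with $\rho$ replaced by the number of types, or by the number of items. For example, every market with two user types and a common exponent converges, whatever its catalogue and however strong the feedback. The equal-visibility markets of~\cite{ZCX} have rank one. The first two rows and the matching oscillating markets are our main results.

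The key step is an exact reduction of dimension. We run an independent birth process for each item on its own clock, and observe that the vector of clocks never leaves a subspace of dimension $\rho$. For $r<1$ the shares therefore follow a flow in dimension $\rho-1$. When $\rho=3$ and $r\le 2/3$, this flow contracts area after a change of time. For $r>1$ the same construction shows that at most $\rho$ items are bought infinitely often.

We also study type-specific exponents. Convergence holds if they are all at most $1/2$, or if they are at most $2/3$ and there are three items. It holds for exponents below $1$ if the qualities have product form, which extends the second class of~\cite{ZCX}. In contrast, two types with different exponents can oscillate.

Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:analysis} explains the reduction, and Section~\ref{sec:osc} presents the oscillating markets. The remaining proofs are in the appendices.

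\subsection*{Related work}

Convergence of homogeneous T-O markets with $r<1$ is due to Maldonado et al.~\cite{maldonado}. Berbeglia et al.~\cite{segment} study ranking and segmentation policies for heterogeneous users. The sequel~\cite{ZCX2} to~\cite{ZCX} finds potential functions for markets with content creators, but has one visibility and one quality per item.

A T-O market is a nonlinear P\'olya urn. With two items, convergence follows from Hill, Lane and Sudderth~\cite{HLS}. Urns with graph-based competition~\cite{BBCL,HHKR} correspond to equal qualities and have a Lyapunov function, which we adapt for product qualities. In that setting, Couzini\'e and Hirsch~\cite{CH} proved convergence on infinite graphs of bounded degree for exponents below $1/2$. Our argument for $r\le1/2$ is a variant of their comparison with an equilibrium. Qin~\cite{Qin} reached all exponents below $1$, using the substitution $x\mapsto x^{1-r}$ and a passage from edge variables to vertex variables. These steps are close to our reduction for $r<1$. In all these graph models, the types that can choose an item reinforce it equally.

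Embedding urns in birth processes goes back to Athreya and Karlin~\cite{AK} and to Rubin~\cite{Davis}; constructions with several clocks are treated in~\cite[Chapter 6]{EK}. Costa and Jordan~\cite{CJ} proved non-convergence, for exponents above $4$, in a different urn with three cyclically interacting colours. Like them, we exclude unstable limits with Pemantle's theorem~\cite{Pem}. Our three-item example is modelled on the repressilator~\cite{EL}. The bound on surviving items is an analogue of competitive exclusion in ecology, where competition for three resources is also known to produce oscillations~\cite{HW}.

\section{Model: Trial-Offer Markets and Their Rank}\label{sec:model}

\subsection{The Stochastic Market}

We use the model of~\cite{ZCX}, with $m$ user types and $n$ items. Type $i$ has population fraction $w_i>0$, exponent $r_i>0$, visibilities $v_{ij}\ge0$ and qualities $q_{ij}\in[0,1]$, all constant in time. Put $\bar r=\max_i r_i$ and $a_{ij}=w_iq_{ij}v_{ij}$. Let $A=(a_{ij})$ and $V=(v_{ij})$, with rows $a_i$ and $v_i$. As in~\cite{ZCX}, $A$ has no zero column. We also discard types that never buy, so $A$ has no zero row. For $x\in\rr^n$ write $\ell(x)=\sum_jx_j$, and for positive $x$ define
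\[
Z_i(x)=\sum_k v_{ik}x_k^{r_i},\qquad y_{ij}(x)=\frac{a_{ij}x_j^{r_i}}{Z_i(x)},\qquad y_j(x)=\sum_i y_{ij}(x),\qquad p(x)=\frac{y(x)}{\ell(y(x))}.
\]
When the shares are $\phi$, the next user tries and buys item $j$ with probability $y_j(\phi)$. The map $y$ is bounded and homogeneous of degree zero.

We count time in purchases. The counts $d^t$ start from arbitrary integers $d_j^0\ge1$, the \emph{market shares} are $\phi^t=d^t/\ell(d^t)$, and purchase $t+1$ goes to item $j$ with probability $p_j(\phi^t)$. We often use the fact that
\begin{equation}\label{eq:see}
a_{ij}>0\ \Longrightarrow\ v_{ij}>0 .
\end{equation}
Conversely, nonnegative matrices $A,V$ satisfying \eqref{eq:see} come from a market once $A$ is multiplied by a small constant. This does not change $p$, so we specify examples by $A$ and $V$.

\subsection{Equilibrium, Convergence and Oscillation}

\begin{definition}
A \emph{trial-offer market equilibrium} (TOME) is a probability vector $\phi$ with $p(\phi)=\phi$. As in~\cite{ZCX}, $y_{ij}(\phi)$ is taken to be $0$ if $Z_i(\phi)=0$. A TOME is \emph{interior} if all its entries are positive. A market \emph{converges} if, for all initial counts, $\phi^t$ almost surely tends to a possibly random TOME. It \emph{oscillates} if, for all initial counts, $\phi^t$ almost surely has no limit.
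\end{definition}

\begin{lemma}\label{lem:limit}
Almost surely, if $\phi^t$ has a limit, then the limit is a TOME.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. If $\bar r<1$, an interior TOME exists~\cite[Theorem 2.3]{ZCX}. Moreover, put $c_j=\max_i a_{ij}/\ell(v_i)>0$. Since $Z_i(\phi)\le\ell(v_i)$ and $\ell(y)\le1$,
\begin{equation}\label{eq:lower}
y_j(\phi)\ge c_j\phi_j^{\bar r}\ \text{ for all shares }\phi,\qquad \phi_j\ge c_j^{1/(1-\bar r)}\ \text{ at every interior TOME}.
\end{equation}

\subsection{The Rank}

Suppose that all types have the same exponent $r$. If $v_{i'}=cv_i$ for two types $i\ne i'$, we can delete $i'$ and replace $a_i$ by $a_i+a_{i'}/c$ without changing $y$.

\begin{definition}
The \emph{rank} $\rho$ of a market with a common exponent is the rank of $A$ after all such mergers. We write $W\subseteq\rr^n$ for the row space of the merged matrix.
\end{definition}

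Thus $\rho\le\rank(q_{ij}v_{ij})\le\min\{m,n\}$, and a market of small rank can have any number of types and items. Whenever we use the rank, we assume that the mergers have been made.

\section{Results}\label{sec:results}

\subsection{The rank determines the convergence threshold}

Let $r^*(1)=r^*(2)=\infty$, $r^*(3)=2/3$, and $r^*(d)=1/2$ for $d\ge4$.

\begin{theorem}[Convergence]\label{thm:main}
Every market of rank $\rho$ with a common exponent $0<r\le r^*(\rho)$ converges. If also $r<1$, then the market has finitely many interior TOMEs and the limit is one of them. In that case the interior TOME is unique when $r\le1/2$ or $\rho=1$.
\end{theorem}

\begin{theorem}[Oscillation]\label{thm:osc}
There is an oscillating market with common exponent $r$ and
\begin{enumerate}[label=(\roman*),nosep]
\item three types and three items, for every $r>2/3$;
\item four types and four items, for every $1/2<r\le2/3$.
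\end{enumerate}
When $r<1$, all markets with the same exponent and sufficiently close parameters $(w,q,v)$ also oscillate. These include markets whose visibilities and qualities are all positive.
\end{theorem}

The two theorems immediately give the classification.

\begin{corollary}
Fix a common exponent $r>0$. All markets of rank at most $d$ converge if and only if $r\le r^*(d)$. All markets with at most $m$ types and at most $n$ items converge if and only if $r\le r^*(\min\{m,n\})$.
\end{corollary}

\subsection{Strong feedback leaves few items}

Say that an item \emph{survives} if it is bought infinitely often. The next result holds in every rank, and is the basis of Theorem~\ref{thm:main} for $r>1$. It is proved in Appendix~\ref{app:strong}.

\begin{prop}\label{prop:survive}
With a common exponent $r>1$, the columns of $A$ indexed by the surviving items are almost surely linearly independent. Hence at most $\rho$ items survive.
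\end{prop}

\subsection{Type-specific exponents}

\begin{theorem}\label{thm:types}
A market with exponents $r_i>0$ converges to an interior TOME if one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item $\bar r\le1/2$;
\item $\bar r\le2/3$ and $n\le3$;
\item $\bar r<1$ and $q_{ij}=\alpha_iq_j$ for some positive numbers $\alpha_i,q_j$.
\end{enumerate}
In cases (i) and (iii) the interior TOME is unique.
\end{theorem}

The proof is in Appendix~\ref{app:types}. By Theorem~\ref{thm:osc}, the constants in (i) and (ii) are optimal. The guarantee for two types, however, needs a common exponent.

\begin{prop}\label{prop:two}
For every sufficiently small $\eps>0$, there is an oscillating market with three items and two types, whose exponents are $1-\eps$ and $1/2$.
\end{prop}

\paragraph{A Remark.} The convergence of shares in~\cite[Theorem 3.7]{ZCX}, for $0<r<1$, is contained in the case $\rho=1$ of Theorem~\ref{thm:main} together with Theorem~\ref{thm:types}(iii). There the limit is deterministic. This cannot be required in general: for every $r>1/2$, Section~\ref{sec:osc} gives a market of rank two with a random limit.

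\section{Analysis}\label{sec:analysis}

Most of our arguments are pathwise on an event of probability one, so constants and compact sets may depend on the sample path. Differential equations for locally Lipschitz paths are understood to hold at almost every time.

\subsection{The Market in Continuous Time}

Let $D(\tau)$ be the Markov chain with $D(0)=d^0$ whose $j$-th coordinate increases by one at rate $y_j(D)$. The rates are positive and bounded, so $D$ does not explode and its jump chain is $(d^t)$. Put $B(\tau)=d^0+\int_0^\tau y(D(\sigma))\,d\sigma$.

\begin{lemma}\label{lem:ode}
Almost surely $D(\tau)=O(\tau)$ and $D(\tau)-B(\tau)=o(\tau)$. If $\bar r<1$, then $b=B(\tau)/\tau$ stays in a compact subset of $(0,\infty)^n$ for $\tau\ge1$, and in the time $s=\log\tau$,
\begin{equation}\label{eq:b}
b'=y(b)-b+o(1).
\end{equation}
In particular, if $\bar r<1$, all limit points of $\phi^t$ are interior.
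\end{lemma}

\subsection{One Clock for Each Item}

Now let the exponent $r$ be common. Let $N_1,\dots,N_n$ be independent birth processes, where $N_j(0)=d_j^0$ and $N_j$ jumps from $k$ to $k+1$ at rate $k^r$. Construct $D$ and a vector of clocks $u$, one jump at a time, by
\begin{equation}\label{eq:clock}
D_j(\tau)=N_j(u_j(\tau)),\qquad \frac{du}{d\tau}=\sum_i\frac{a_i}{Z_i(D(\tau))},\qquad u(0)=0 .
\end{equation}
Between jumps each clock has a constant positive speed. Since the holding times are memoryless, $D_j$ jumps at rate $D_j^r\,du_j/d\tau=y_j(D)$. So \eqref{eq:clock} realises the chain above. Its advantage is that
\[
u(\tau)\in W\quad\text{for all }\tau,
\]
while the processes $N_j$ have simple asymptotics.

\begin{lemma}\label{lem:birth}
Almost surely the following hold for each $j$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $r<1$, then $N_j(z)\sim((1-r)z)^{1/(1-r)}$ as $z\to\infty$.
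\item If $r=1$, then $N_j(z)=\Lambda_je^z(1+O(e^{-z/3}))$ for a random $\Lambda_j\in(0,\infty)$.
\item If $r>1$, then $N_j$ explodes at a finite time $T_j$, and $N_j(z)\sim((r-1)(T_j-z))^{-1/(r-1)}$ as $z\uparrow T_j$.
\end{enumerate}
In case (c), the times $T_j$ are independent and have densities.
\end{lemma}

Lemmas~\ref{lem:ode} and~\ref{lem:birth} are standard estimates; we prove them in Appendix~\ref{app:basic}.

\subsection{Convergence in Low Dimension}\label{ssec:low}

The next two lemmas are deterministic. They are proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:cross}
Let $\zeta(s)$ be a locally Lipschitz path in an open interval $J$. Suppose that for every compact interval $I\subset J$, one of the following holds as $s\to\infty$ through the times with $\zeta(s)\in I$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\zeta'=c(s)(h(\zeta)+o(1))$, where $c(s)>0$ and $h\not\equiv0$ is real-analytic on $J$;
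\item $\zeta'=O(e^{-\delta s})$ for some $\delta>0$.
\end{enumerate}
Then $\zeta$ has a limit in $[-\infty,\infty]$.
\end{lemma}

\begin{lemma}\label{lem:cone}
Let $E\subseteq\rr^n$ be a subspace of dimension at most three such that $K=E\cap(0,\infty)^n$ is nonempty. Let $F:K\to E$ be real-analytic and homogeneous. Assume that the zeros of
\[
G(\theta)=F(\theta)-\ell(F(\theta))\,\theta
\]
in $\Omega=\{\theta\in K:\ell(\theta)=1\}$ lie in a compact subset of $\Omega$. If $\dim E=3$, assume also that there is a positive analytic function $\mu$ on $K$ such that $\mu F$ is homogeneous of degree $-2$ and $\dv_E(\mu F)<0$. Then $G$ has finitely many zeros in $\Omega$. Moreover, if a locally Lipschitz path $x(s)$ stays in a compact subset of $K$ and satisfies $x'=F(x)-x+o(1)$, then $x/\ell(x)$ converges.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $r\le1/2$ is part of Theorem~\ref{thm:types}(i). The case $r\ge1$, $\rho\le2$ is proved in Appendix~\ref{app:strong}. So let $r<1$ and $\rho\le3$, with $r\le2/3$ if $\rho=3$. Put
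\[
\beta=\frac r{1-r},\qquad Y_i(x)=\sum_kv_{ik}x_k^\beta,\qquad F(x)=\sum_i\frac{a_i}{Y_i(x)},
\]
and consider the path $x=(1-r)u(\tau)/\tau^{1-r}$ in $W$. By Lemma~\ref{lem:ode}, $D_j/\tau$ is bounded away from $0$ and $\infty$ for $\tau\ge1$. By Lemma~\ref{lem:birth}(a),
\begin{equation}\label{eq:Dx}
D_j/\tau=x_j^{1/(1-r)}(1+o(1)).
\end{equation}
Hence $x$ stays in a compact subset of $W\cap(0,\infty)^n$. In the time $s=(1-r)\log\tau$, equation \eqref{eq:clock} gives
\[
x'=\sum_i\frac{a_i}{Z_i(D/\tau)}-x=F(x)-x+o(1).
\]

We apply Lemma~\ref{lem:cone} with $E=W$. For positive $\theta$, taking powers coordinatewise, we have $y_j(\theta^{1+\beta})=\theta_j^\beta F_j(\theta)$. Thus $\theta^{1+\beta}$ is proportional to a TOME exactly when $F(\theta)$ is proportional to $\theta$, and in that case $\theta\in W$. So the zeros of $G$ correspond bijectively to the interior TOMEs. By \eqref{eq:lower} they lie in a compact subset of $\Omega$. If $\rho=1$, then $\Omega$ is a single point.

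For $\rho=3$ take $\mu(x)=\ell(x)^{\beta-2}$. Since $F$ has degree $-\beta$, the field $\mu F$ has degree $-2$. For a fixed $a\in W$, the divergence in $W$ of a field $f(x)a$ is $a\cdot\nabla f$. Therefore
\[
\frac{\dv_W(\mu F)}{\mu}=-\beta\sum_{i,j}\frac{a_{ij}v_{ij}x_j^{\beta-1}}{Y_i(x)^2}+(\beta-2)\,\frac{\ell(F(x))}{\ell(x)} .
\]
The first term is negative by \eqref{eq:see}. The second is nonpositive exactly when $\beta\le2$, that is, when $r\le2/3$.

Lemma~\ref{lem:cone} now shows that there are finitely many interior TOMEs and that $x/\ell(x)$ converges. By \eqref{eq:Dx} the shares converge to an interior point, which is a TOME by Lemma~\ref{lem:limit}.
\end{proof}

\section{Oscillating Markets}\label{sec:osc}

In each example, some users are drawn to items that they do not buy. When such an item becomes popular, it takes their trials away from the items that they would buy. We measure the effect by the \emph{elasticity matrix} $L_{jk}=\partial\log y_j/\partial\log x_k$. By homogeneity, $L$ has the eigenvalue $0$.

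\begin{lemma}\label{lem:unstable}
If the elasticity matrix at an interior TOME $\phi^*$ has an eigenvalue with real part greater than $1$, then $\mathbb P(\phi^t\to\phi^*)=0$.
\end{lemma}

We call such a TOME \emph{unstable}. In each market below the uniform vector is a TOME, and $L$ is evaluated there. Unspecified entries of $V$ are zero.

\paragraph{Two items: a random limit.} Let $r>1/2$ and $0<\eps<\min\{1,2r-1\}$. Take $A=I_2$, $v_{11}=v_{22}=\eps$ and $v_{12}=v_{21}=1$. Then $L$ has the eigenvalue $2r/(1+\eps)>1$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:unstable}, the shares have a limit different from $(\frac12,\frac12)$. From equal initial counts its law is symmetric, so it is not deterministic.

\paragraph{Three items.} Let $r>2/3$. Choose $0<\eps<3r/2-1$, with $\eps\le1-1/r$ as well if $r>1$. With indices modulo $3$, define
\begin{equation}\label{eq:M3}
A=I_3,\qquad v_{jj}=\eps,\qquad v_{j,j+1}=1 .
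\end{equation}
The eigenvalues of $L$ are $r(1-\omega)/(1+\eps)$ with $\omega^3=1$. The two nonzero ones have real part $3r/(2+2\eps)>1$.

\paragraph{Four items.} Let $1/2<r\le2/3$. Put $\beta=r/(1-r)\in(1,2]$, $\alpha=(\beta-1)/4$ and $\eps=\alpha/\beta$. With indices modulo $4$, define
\begin{equation}\label{eq:M4}
A=I_4,\qquad v_{jj}=\eps,\qquad v_{j,j+1}=\alpha,\qquad v_{j,j+2}=1-\eps .
\end{equation}
This market consists of two rival pairs, $\{1,3\}$ and $\{2,4\}$, with a weak cyclic coupling. The number $\kappa=\beta(1-2\eps)$ satisfies $\kappa=1+2\alpha<\beta$. Since $L=r(I_4-V/(1+\alpha))$, its eigenvalues are $0$, $2r\alpha/(1+\alpha)<1$, and a conjugate pair with real part $r+(1-r)\kappa/(1+\alpha)>1$.

\paragraph{Two exponents.} Let $r_1=1-\eps$ and $r_2=1/2$, and define
\begin{equation}\label{eq:M2}
A=\begin{pmatrix}1&3/5&0\\0&2/5&1\end{pmatrix},\qquad
V=\begin{pmatrix}1/20&\eps&19/20-\eps\\0&1-\eps&\eps\end{pmatrix}.
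\end{equation}
The trace of $L$ is $\frac{19}{20}(1-\eps)+\frac35(1-\eps)^2+\frac\eps5+\frac12(1-\eps)$, which tends to $41/20>2$ as $\eps\to0$. One of the three eigenvalues is $0$, so for small $\eps$ another has real part greater than $1$.

\medskip
Appendix~\ref{app:osc} shows that in the markets \eqref{eq:M3}--\eqref{eq:M2} the uniform vector is the only possible limit. As it is unstable, all three oscillate.

\section{Conclusion}

For a common exponent, we have found the exact range of feedback in which a bound on the rank, on the number of types, or on the number of items guarantees convergence. This is a worst-case classification: particular markets, such as those with product qualities, converge beyond it. We have not given convergence rates, and our oscillating markets for $r\ge1$ use zero visibilities and qualities. With type-specific exponents, the thresholds for two or three types and many items remain open.

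\appendix

\section{Basic Properties of the Dynamic}\label{app:basic}

\subsection{Proof of Lemma~\ref{lem:limit}}

The strong law for martingales with bounded increments gives $d_j^t=\sum_{s<t}p_j(\phi^s)+o(t)$. Suppose that $\phi^t\to\phi$, and let $j,k$ be in the support of $\phi$. By \eqref{eq:see}, $y_j$ and $y_k$ are continuous and positive at $\phi$. Hence $p_j(\phi^t)/p_k(\phi^t)\to y_j(\phi)/y_k(\phi)$, and the Stolz--Ces\`aro theorem gives $\phi_j/\phi_k=y_j(\phi)/y_k(\phi)$. Outside the support $y_j(\phi)=0$. Thus $p(\phi)=\phi$. \qed

\subsection{Proof of Lemma~\ref{lem:ode}}

The martingale $D_j-B_j$ has predictable quadratic variation $B_j-d_j^0=O(\tau)$. The martingale strong law gives the first two claims, and also gives $D_j/B_j\to1$ whenever $B_j\to\infty$.

Let $\bar r<1$. By \eqref{eq:lower} and $D=O(\tau)$, we have $dB_j/d\tau\ge c(D_j/\tau)^{\bar r}$ for $\tau\ge1$ and some $c>0$. Since $D_j\ge1$, this forces $B_j\to\infty$. Thus $D_j\sim B_j$, and $d(B_j^{1-\bar r})/d\tau\ge c'\tau^{-\bar r}$. Integrating gives $B_j\ge c''\tau$, so $b$ stays in a compact subset of $(0,\infty)^n$. Finally $b'=y(D/\tau)-b$ and $D/\tau-b\to0$, which gives \eqref{eq:b}. \qed

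\subsection{Proof of Lemma~\ref{lem:birth}}

The process $N_j$ reaches level $M$ at time $H_M=\sum_{k=d_j^0}^{M-1}E_kk^{-r}$, where the $E_k$ are independent exponential variables of mean one. The series $\sum(E_k-1)k^{-2/3}$ has summable variances, so it converges almost surely. By Kronecker's lemma, $\sum_{k<M}(E_k-1)=o(M^{2/3})$. Summation by parts then gives, for $r<1$, $r=1$ and $r>1$ respectively,
\[
H_M\sim\frac{M^{1-r}}{1-r},\qquad H_M=\log M-\log\Lambda_j+O(M^{-1/3}),\qquad T_j-H_M\sim\frac{M^{1-r}}{r-1},
\]
where $\log\Lambda_j$ and $T_j=\lim H_M$ are finite. Inverting these relations proves (a)--(c). The times $T_j$ depend on independent processes. Each has a density because it contains an independent exponential summand. \qed

\section{Flows in Dimensions One and Two}\label{app:low}

\subsection{Proof of Lemma~\ref{lem:cross}}

If there is no limit, choose a compact interval $I$ of positive length strictly between $\liminf\zeta$ and $\limsup\zeta$. The path crosses $I$ in both directions at arbitrarily late times. In case (a), $h$ is bounded away from zero on a subinterval of $I$. At late times $\zeta'$ has a fixed sign on that subinterval, which can then be crossed in only one direction. In case (b), the distance travelled inside $I$ after time $s$ tends to zero as $s\to\infty$. Both cases give a contradiction. \qed

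\subsection{Proof of Lemma~\ref{lem:cone}}

We use the following form of the Poincar\'e--Bendixson theorem.

\begin{theorem}[{Bena\"im and Hirsch~\cite{BH}; see \cite[Theorem 5.7 and Section 6.4]{Ben}}]\label{thm:BH}
Consider a smooth flow on the plane with isolated equilibria. The limit set of a precompact asymptotic pseudotrajectory is nonempty, compact, connected and invariant. Each of its points is an equilibrium, or lies on a periodic orbit, or lies on a cycle, contained in the limit set, of finitely many nonconstant orbits joining equilibria.
\end{theorem}

An asymptotic pseudotrajectory is a path that follows the flow, with error tending to zero, on late time windows of any fixed length. By Gr\"onwall's inequality, a precompact path with $\theta'=G(\theta)+o(1)$ is one for the flow of $G$.

Let $k$ be the degree of $F$ and put $\theta=x/\ell(x)$. Then $\theta'=\ell(x)^{k-1}(G(\theta)+o(1))$. The prefactor is bounded away from $0$ and $\infty$, so after a change of time $\theta'=G(\theta)+o(1)$. If $\dim E=1$, there is nothing to prove. If $\dim E=2$, then $G$ is analytic on an open interval and its zeros lie in a compact subset. Hence they are finite in number, and Lemma~\ref{lem:cross}(a) applies.

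Let $\dim E=3$. Replacing $F$ by $\mu F$ multiplies $G$ by $\mu$. This preserves its zeros, and a further change of time restores the equation for $\theta$. So assume that $F$ has degree $-2$ and $\dv_EF<0$. For $h\in E\cap\ker\ell$,
\[
\mathrm DG(\theta)h=\mathrm DF(\theta)h-\ell(\mathrm DF(\theta)h)\,\theta-\ell(F(\theta))\,h .
\]
Compute traces using a basis of $E\cap\ker\ell$ completed by $\theta$. Euler's identity $\mathrm DF(\theta)\theta=-2F(\theta)$ gives
\[
\dv_\Omega G=\dv_EF-\ell(\mathrm DF(\theta)\theta)-2\ell(F(\theta))=\dv_EF<0 .
\]

Choose a compact convex set $C\subset\Omega$ whose interior contains the zeros of $G$ and the closure of the path. Multiply $G$ by a positive smooth function that equals $1$ on $C$ and makes the field complete. This gives a flow on $\Omega$, which is diffeomorphic to the plane. No Jordan curve in $C$ is invariant. Indeed, the region inside it would be an invariant subset of $C$, while its area would strictly decrease by Liouville's formula.

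At a zero of $G$ the derivative has negative trace, so one of the two components of $G$ has nonzero gradient. Locally the zero set of that component is an analytic arc. On this arc the other component either has an isolated zero at the point or vanishes identically. Hence the non-isolated zeros of $G$ form a compact one-dimensional manifold without boundary. If it were nonempty, it would contain an invariant Jordan curve. So all zeros are isolated, and by compactness there are finitely many.

A periodic orbit is an invariant Jordan curve, and a cycle of orbits joining equilibria contains one. By Theorem~\ref{thm:BH}, the limit set of $\theta$ is therefore a connected set of zeros, and so a single point. \qed

\section{Linear and Superlinear Feedback}\label{app:strong}

We prove Proposition~\ref{prop:survive} and the case $r\ge1$, $\rho\le2$ of Theorem~\ref{thm:main}. For the latter, Lemma~\ref{lem:limit} shows that it is enough to prove that the shares have a limit.

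\subsection{Proof of Proposition~\ref{prop:survive}}

Each $u_j(\tau)$ increases and stays below $T_j$, and item $j$ survives exactly when $u_j(\infty)=T_j$. Fix a set $S$ of items with dependent columns, and a nonzero vector $(c_j)_{j\in S}$ with $\sum_{j\in S}c_ja_{ij}=0$ for all $i$. By \eqref{eq:clock}, $\sum_{j\in S}c_ju_j(\tau)=0$ at all times. If all items of $S$ survive, then $\sum_{j\in S}c_jT_j=0$. This has probability zero, since the $T_j$ are independent and have densities. There are finitely many sets $S$. \qed

\subsection{Convergence for $r>1$ and $\rho\le2$}

By Proposition~\ref{prop:survive}, one or two items survive. If there is only one, its share tends to $1$. Otherwise call the survivors $1$ and $2$; all other counts are eventually constant. By Lemma~\ref{lem:birth}(c),
\[
\zeta:=\frac1{r-1}\log\frac{T_2-u_2}{T_1-u_1}=\log\frac{D_1}{D_2}+o(1),
\]
and
\[
\frac{d\zeta}{d\tau}=(1+o(1))D_1^{r-1}\frac{du_1}{d\tau}-(1+o(1))D_2^{r-1}\frac{du_2}{d\tau}.
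\]
Only types with $a_{i1}+a_{i2}>0$ contribute. For them $v_{i1}+v_{i2}>0$, so the constant counts are negligible in $Z_i(D)$. Hence, while $\zeta$ lies in a given compact interval,
\[
\frac{d\zeta}{d\tau}=\frac{h(e^\zeta)+o(1)}{D_2},\qquad h(z)=\sum_{i:\,a_{i1}+a_{i2}>0}\frac{a_{i1}z^{r-1}-a_{i2}}{v_{i1}z^r+v_{i2}} .
\]
The function $h$ is analytic on $(0,\infty)$. As $z\downarrow0$, a term with $v_{i2}=0$ equals $a_{i1}/(v_{i1}z)$ and tends to $+\infty$. A term with $v_{i2}>0$ tends to $-a_{i2}/v_{i2}$. Some $a_{i2}$ is positive, so $h(z)$ tends to $+\infty$ or to a negative number. Thus $h\not\equiv0$. By Lemma~\ref{lem:cross}(a), $D_1/D_2$ has a limit in $[0,\infty]$, and the shares converge. \qed

\subsection{Convergence for $r=1$ and $\rho\le2$}

Since $Z_i(D)=O(\tau)$, equation \eqref{eq:clock} gives $u_l\ge c\log\tau$ for every item $l$ and large $\tau$. Since $D_l=O(\tau)$, Lemma~\ref{lem:birth}(b) gives $u_l\le\log\tau+O(1)$. We use $s=\ell(u)$ as time; it increases strictly to infinity. The two bounds show that $u_l\ge c's$ eventually, so for some $\delta>0$,
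\begin{equation}\label{eq:yule}
D_l=\Lambda_le^{u_l}(1+O(e^{-\delta s})).
\end{equation}

Fix items $j,k$. We claim that $\zeta=u_j-u_k$ has a limit in $[-\infty,\infty]$. This is clear if the linear form $x_j-x_k$ is a multiple of $\ell$ on $W$, as it always is when $\rho=1$. Otherwise $(s,\zeta)$ are linear coordinates on $W$, and $u_l=\alpha_ls+\gamma_l\zeta$ for constants $\alpha_l,\gamma_l$. Define
\[
\nu_i=\max\{\alpha_l:v_{il}>0\},\qquad g_i(\zeta)=\sum_{l:\,\alpha_l=\nu_i}v_{il}\Lambda_le^{\gamma_l\zeta}>0 .
\]
While $\zeta$ lies in a given compact interval, \eqref{eq:yule} gives $Z_i(D)=e^{\nu_is}g_i(\zeta)(1+O(e^{-\delta s}))$, after decreasing $\delta$ if necessary. Let $\mathcal U_0$ be the set of types that minimise $\nu_i$. Since $\ell(a_i)>0$ for all $i$, we obtain, decreasing $\delta$ again,
\[
\frac{d\zeta}{ds}=\frac{\sum_i(a_{ij}-a_{ik})/Z_i(D)}{\sum_i\ell(a_i)/Z_i(D)}=h(\zeta)+O(e^{-\delta s}),\qquad
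h=\frac{\sum_{i\in\mathcal U_0}(a_{ij}-a_{ik})/g_i}{\sum_{i\in\mathcal U_0}\ell(a_i)/g_i}.
\]
The function $h$ is analytic on $\rr$. The claim follows from Lemma~\ref{lem:cross}(a) if $h\not\equiv0$, and from Lemma~\ref{lem:cross}(b) if $h\equiv0$.

By \eqref{eq:yule}, every ratio $D_k/D_j$ has a limit in $[0,\infty]$. Hence each share $1/\sum_k(D_k/D_j)$ converges. \qed

\section{Proof of Theorem~\ref{thm:types}}\label{app:types}

In all cases $\bar r<1$. By Lemmas~\ref{lem:limit} and~\ref{lem:ode}, convergence to an interior TOME follows once $b/\ell(b)$ has a limit. Fix an interior TOME $\phi^*$ and put $b^*=y(\phi^*)$. Then $b^*$ is proportional to $\phi^*$, and $y(b^*)=b^*$.

\paragraph{Case (i).} For positive $b$, put $\xi_l=\log(b_l/b_l^*)$ and $\delta(b)=\max_l\xi_l-\min_l\xi_l$. Suppose that $\delta=\delta(b)>0$, with the maximum attained at $j$ and the minimum at $k$. The ratio $Z_i(b)/Z_i(b^*)$ is a weighted average of the numbers $e^{r_i\xi_l}$, so it lies between $e^{r_i\xi_k}$ and $e^{r_i\xi_j}$. If $a_{ij}>0$, it is strictly greater than $e^{r_i\xi_k}$, by \eqref{eq:see}. Summing over types gives $y_j(b)<e^{\bar r\delta}b_j^*$ and $y_k(b)\ge e^{-\bar r\delta}b_k^*$. Since $2\bar r\le1$,
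\begin{equation}\label{eq:gap}
\frac{y_j(b)}{b_j}<e^{\bar r\delta-\xi_j}\le e^{-\bar r\delta-\xi_k}\le\frac{y_k(b)}{b_k}.
\end{equation}
At an interior TOME all ratios $y_l(b)/b_l$ are equal, so $\phi^*$ is the only one.

Along the path \eqref{eq:b}, $\delta$ is locally Lipschitz and $\delta'=y_j(b)/b_j-y_k(b)/b_k+o(1)$ for extremal indices $j,k$. Fix $\eta>0$. The path lies in a compact set, and on the part of this set where $\delta\ge\eta$ the gap in \eqref{eq:gap} has a positive lower bound. So at late times $\delta'\le-c(\eta)<0$ whenever $\delta\ge\eta$. It follows that $\limsup\delta\le\eta$. Thus $\delta\to0$ and $b/\ell(b)\to\phi^*$.

\paragraph{Case (ii).} Apply Lemma~\ref{lem:cone} to \eqref{eq:b}, with $E=\rr^n$ and $F=y$. The zeros of $G$ are the interior TOMEs, which lie in a compact subset of $\Omega$ by \eqref{eq:lower}. For $n=3$ take $\mu(x)=(x_1x_2x_3)^{-2/3}$. Then $\mu y$ has degree $-2$, and by \eqref{eq:see},
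\[
\frac{\dv(\mu y)}{\mu}=\sum_{i,j}\frac{y_{ij}(x)}{x_j}\left[r_i\Big(1-\frac{v_{ij}x_j^{r_i}}{Z_i(x)}\Big)-\frac23\right]<0 .
\]

\paragraph{Case (iii).} Adapting~\cite{BBCL,HHKR}, define
\[
\Psi(b)=\sum_i\frac{w_i\alpha_i}{r_i}\log Z_i(b)-\sum_j\frac{b_j}{q_j},\qquad\text{so that}\qquad \frac{\partial\Psi}{\partial b_j}=\frac{y_j(b)-b_j}{q_jb_j}.
\]
Each $r_i$ is less than $1$ and each item is visible to some type, so $\Psi$ is strictly concave on $(0,\infty)^n$. Thus $b^*$ is its only critical point and its maximiser, which proves uniqueness. Along \eqref{eq:b},
\[
\Psi'=\sum_j\frac{(y_j(b)-b_j)^2}{q_jb_j}+o(1).
\]
Fix $\eta>0$. By compactness, at late times $\Psi'\ge c(\eta)>0$ whenever $\Psi(b)\le\Psi(b^*)-\eta$. Hence $\Psi(b)\to\Psi(b^*)$, and $b\to b^*$. \qed

\section{Proofs for the Oscillating Markets}\label{app:osc}

\subsection{Proof of Lemma~\ref{lem:unstable}}

\begin{theorem}[{Pemantle~\cite[Theorem 1]{Pem}}]\label{thm:Pem}
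Let an adapted process in an affine space satisfy $z^{t+1}-z^t=\gamma_t(f(z^t)+U^{t+1})$, where $\gamma_t$ is deterministic and of exact order $1/t$, and the $U^t$ are uniformly bounded martingale differences. Let $f$ be smooth near a zero $z^*$, and let $\mathrm Df(z^*)$ have an eigenvalue with positive real part. Suppose that $\mathbb E[\langle U^{t+1},h\rangle^+\mid\mathcal F_t]\ge c>0$ for every unit tangent vector $h$ whenever $z^t$ is in some fixed neighbourhood of $z^*$. Then $\mathbb P(z^t\to z^*)=0$.
\end{theorem}

The shares satisfy this recursion with $\gamma_t=1/(\ell(d^0)+t+1)$, $f(\phi)=p(\phi)-\phi$ and $U^{t+1}=d^{t+1}-d^t-p(\phi^t)$. For a unit vector $h$ with $\ell(h)=0$, the conditional expectation equals $\sum_jp_j(h_j-\langle h,p\rangle)^+$. It is continuous in $(h,p)$ and positive for interior $p$. By compactness it is bounded below near $\phi^*$.

Write $y(\phi^*)=\lambda\phi^*$ and $M=\mathrm Dy(\phi^*)/\lambda$. Then $M\phi^*=0$, and $M$ is similar to $L$ through the diagonal matrix with entries $\phi_j^*$. On $\ker\ell$ we have $\mathrm Dp(\phi^*)h=Mh-\ell(Mh)\phi^*$. This is the map induced by $M$ on $\rr^n/\rr\phi^*$, so its eigenvalues are those of $L$ with one zero removed. Hence $\mathrm Df(\phi^*)$ has an eigenvalue with positive real part, and Theorem~\ref{thm:Pem} applies. \qed

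\medskip
By Lemmas~\ref{lem:limit}, \ref{lem:ode} and~\ref{lem:unstable}, a market with $\bar r<1$ oscillates if its only interior TOME is unstable. Instability was checked in Section~\ref{sec:osc}. It remains to prove uniqueness, and to exclude boundary limits when $r\ge1$.

\subsection{Proof of Theorem~\ref{thm:osc}(i)}

Scale an interior TOME of \eqref{eq:M3} to a vector $b$ with $y(b)=b$. Then
\begin{equation}\label{eq:cyc}
b_{j+1}^r=f(b_j),\qquad f(z)=z^{r-1}-\eps z^r .
\end{equation}
If $r\le1$, then $f$ is strictly decreasing. If $r>1$, the largest coordinate $b_{\max}$ satisfies $b_{\max}^r\le b_{\max}^{r-1}$. All coordinates then lie in $(0,1]$, where $f$ is strictly increasing because $\eps\le1-1/r$. In both cases $f^{1/r}$ is a monotone permutation of the set $\{b_1,b_2,b_3\}$. Its square is increasing and hence is the identity. Its cube is the identity by \eqref{eq:cyc}. So $b_1=b_2=b_3$.

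Now let $r\ge1$, and note that $\eps<1$. Suppose that a TOME has exactly two positive entries, which by symmetry are the first two. After scaling, $b_2=1/\eps$, $b_1\le1/\eps$, and \eqref{eq:cyc} holds for $j=1$. This gives $\eps^{-r}=f(b_1)<\eps^{1-r}$, which is false.

The only remaining limits to exclude are the vertices. Suppose that $\phi^t\to(1,0,0)$. Then $D_2,D_3=o(\tau)$. Also $y_1(D)\to1/\eps$, so $D_1\sim\tau/\eps$ by Lemma~\ref{lem:ode}.
\begin{itemize}[leftmargin=*]
\item If $r=1$, then $du_2/d\tau=1/(\eps D_2+D_3)$ gives $u_2/\log\tau\to\infty$. By Lemma~\ref{lem:birth}(b), this contradicts $D_2=O(\tau)$.
\item If $r>1$, then $du_3/d\tau\le D_1^{-r}=O(\tau^{-r})$. If item $3$ survived, we would have $T_3-u_3=O(\tau^{1-r})$, and Lemma~\ref{lem:birth}(c) would give $D_3\ge c\tau$, which is false. So $D_3$ is bounded. Then $y_2(D)\ge1/(\eps+D_3^r)$ is bounded below, and Lemma~\ref{lem:ode} contradicts $D_2=o(\tau)$. \qed
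\end{itemize}

\subsection{Proof of Theorem~\ref{thm:osc}(ii)}

Scale an interior TOME of \eqref{eq:M4} so that $y(b)=b$, and put $x_j=b_j^{1-r}$. Then
\begin{equation}\label{eq:four}
1/x_j=\eps x_j^\beta+\alpha x_{j+1}^\beta+(1-\eps)x_{j+2}^\beta .
\end{equation}
Define
\[
X=\tfrac12\log(x_1/x_3),\qquad Y=\tfrac12\log(x_2/x_4),\qquad P=x_1^\beta+x_3^\beta,\qquad Q=x_2^\beta+x_4^\beta .
\]
Adding equations $j$ and $j+2$ in \eqref{eq:four} gives $1/x_1+1/x_3=P+\alpha Q$ and $1/x_2+1/x_4=Q+\alpha P$. With $\psi(z)=2^{1+\beta}\cosh(\beta z)\cosh^\beta z$, it follows that
\begin{equation}\label{eq:sum}
P(P+\alpha Q)^\beta=\psi(X),\qquad Q(Q+\alpha P)^\beta=\psi(Y).
\end{equation}
Since $\alpha<1$ and $\psi$ increases strictly with $|z|$, the difference $P-Q$ has the sign of $|X|-|Y|$. In particular, if $X=Y=0$, then $P=Q$ and the TOME is uniform.

Suppose that $(X,Y)\ne(0,0)$. A cyclic relabelling of the items sends $(X,Y)$ to $(Y,-X)$, so we may assume $X>0$ and $Y\ge0$. Put $\xi=\tanh\beta X=(x_1^\beta-x_3^\beta)/P$ and $\eta=\tanh\beta Y=(x_2^\beta-x_4^\beta)/Q$. Subtract equations $j$ and $j+2$ in \eqref{eq:four}, and divide by their sum. Recalling that $\kappa=\beta(1-2\eps)$, we obtain
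\[
\beta\tanh X=\frac{\kappa P\xi-\alpha\beta Q\eta}{P+\alpha Q},\qquad
\beta\tanh Y=\frac{\kappa Q\eta+\alpha\beta P\xi}{Q+\alpha P}.
\]
The second equation forces $Y>0$. Let $g(z)=\beta\tanh z/\tanh\beta z$. Then $g(0+)=1$, and $(\log g)'=2/\sinh2z-2\beta/\sinh2\beta z>0$ because $\beta>1$. So $g$ is increasing and exceeds $1$ on $(0,\infty)$. The two equations read
\[
g(X)=\frac{\kappa P-\alpha\beta Q\,\eta/\xi}{P+\alpha Q},\qquad g(Y)=\frac{\kappa Q+\alpha\beta P\,\xi/\eta}{Q+\alpha P}.
\]
If $X\ge Y$, then $\beta\xi/\eta\ge\beta>\kappa$. Hence $g(X)<\kappa<g(Y)$, contradicting monotonicity. If $X<Y$, then $\eta>\xi$, and $P<Q$ by \eqref{eq:sum}. Using $\kappa=1+2\alpha$ and $\beta>1$,
\[
\kappa P-\alpha\beta Q\,\eta/\xi<(\kappa-\alpha\beta)P<(1+\alpha)P<P+\alpha Q .
\]
This gives $g(X)<1$, again a contradiction. So the uniform TOME is the only interior one. \qed

\subsection{Robustness in Theorem~\ref{thm:osc}}

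Let $r<1$, and realise \eqref{eq:M3} or \eqref{eq:M4} by parameters $(w,q,v)$. By \eqref{eq:lower}, the interior TOMEs of all nearby markets lie in one compact subset of the interior of the simplex. There $p$ depends smoothly on the shares and the parameters. By uniqueness, these TOMEs tend to the uniform vector as the perturbation tends to zero. In neither example is $1$ an eigenvalue of $L$. The implicit function theorem therefore shows that each sufficiently close market has exactly one interior TOME. By continuity of eigenvalues it is unstable, so the market oscillates. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

Scale an interior TOME of \eqref{eq:M2} to a vector $x$ with $x_2=1$, and write $y(x)=\lambda x$. Put $\xi=x_1^{\eps}$ and $\eta=x_3^{1/2}$. The three equations are
\[
\lambda\xi=\frac1{Z_1},\qquad \lambda=\frac3{5Z_1}+\frac2{5Z_2},\qquad \lambda\eta=\frac1{Z_2}.
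\]
Hence $3\xi+2\eta=5$ and $\xi Z_1=\eta Z_2$. The TOME is thus determined by $\xi\in(0,5/3)$, which must solve
\[
\tfrac1{20}\xi^{1/\eps}=J(\xi):=\eta(1-\eps+\eps\eta)-\eps\xi-\big(\tfrac{19}{20}-\eps\big)\xi\eta^{2-2\eps},\qquad \eta=\frac{5-3\xi}2 .
\]
For $\eps\le1/2$ we have $|J'|\le C$ on $(0,5/3)$, with $C$ independent of $\eps$.

If $\xi\le1$, then $\eta\ge1$. Also $\xi\eta\le25/24$, so
\[
J(\xi)\ge\eta\big(1-\tfrac{19}{20}\xi\eta\big)-\eps\ge\tfrac1{96}-\eps .
\]
If $\xi\ge1$, then $\frac1{20}\xi^{1/\eps}\ge\frac1{20}$. For small $\eps$, every solution therefore has $\frac1{20}\xi^{1/\eps}\ge\frac1{100}$. At a solution, the derivative of $\frac1{20}\xi^{1/\eps}-J(\xi)$ is then at least $\frac3{500\eps}-C>0$. A continuously differentiable function on an interval with positive derivative at every zero has at most one zero. So $\xi=1$, and the uniform TOME is the only interior one. \qed

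\end{document}
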